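\documentclass[12pt]{iopart}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vb}{\mathbf{b}}

\begin{document}

\title{A short proof of convergence for the energy saving Hebb rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heerema and van Leeuwen showed that their energy saving learning rule,
applied cyclically to a finite set of patterns, drives the weights of a
diluted neural network to the pseudo-inverse values. We give a short,
self-contained proof. Like their formula for the limit, it assumes that the
reduced correlation matrix is invertible. It also covers the local rule,
provided that for each pattern the learning rate times the number of active
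adaptable inputs lies strictly between zero and two.

The decrease of the squared error is expressed in a basis that arises from
the patterns by a shear. A shear preserves volume, so one application of
Hadamard's inequality gives convergence for every order of presentation in
which all patterns keep recurring, with an explicit rate of Meany's type.
For the cyclic order alone, the proof is about as long as the textbook proof
for Kaczmarz's method. The gain is that a single computation now yields
convergence, freedom of order and the rate.
\end{abstract}

\section{Introduction}
\label{introduction}

This article concerns the weights that a neural network ends up with when it
is shown the same $p$ binary patterns $\xi^1,\ldots,\xi^p$ again and again.
Heerema and van Leeuwen \cite{hvl} asked which change of the synapses stores
one pattern at the least cost in energy. They were led to the rule
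\be
\label{rule}
\Delta w_{ij}=\eta_i^{\mu}\,[\kappa-\gamma_i^{\mu}]\,(2\xi_i^{\mu}-1)\,
\xi_j^{\mu} \, , \quad (j\in V_i) \, .
\ee
Here $\mu$ labels the pattern on display, $\gamma_i^{\mu}$ is its current
stability coefficient at neuron $i$, and $\kappa>0$ is the desired
stability. The set $V_i$ lists the inputs of neuron $i$ whose weights may
change. With $N$ the number of neurons, write
\be
\label{corr}
n_i^{\mu}=\sum_{k\in V_i}\xi_k^{\mu} \, , \qquad
C_i^{\mu\nu}=N^{-1}\sum_{k\in V_i}\xi_k^{\mu}\xi_k^{\nu} \, .
\ee
The matrix $C_i$ is the reduced correlation matrix. The \emph{non-local} rule
has $\eta_i^{\mu}=1/n_i^{\mu}$, and the \emph{local} rule has a constant
$\eta_i^{\mu}=\eta_i$. The main theorem of \cite{hvl} says that cyclic
repetition of (\ref{rule}) leads to the pseudo-inverse solution. We prove it
in the following stronger form, in which a \emph{round} is any finite run of
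consecutive steps that contains every pattern.

\medskip\noindent
\textbf{Theorem.} \emph{Fix a neuron $i$. Suppose that $C_i$ is invertible and
that $0<\eta_i^{\mu}n_i^{\mu}<2$ for all $\mu$. Let every pattern be presented
infinitely often, in any order. Then, from any initial values at time $t_0$,
the weights with $j\in V_i$ converge to
\be
\label{limit}
w_{ij}^{*}=w_{ij}(t_0)+N^{-1}\sum_{\mu,\nu=1}^{p}
[\kappa-\gamma_i^{\mu}(t_0)]\,(2\xi_i^{\mu}-1)\,(C_i^{-1})^{\mu\nu}\,
\xi_j^{\nu} \, .
\ee
These values are the pseudo-inverse solution of the equations
$\gamma_i^{\mu}=\kappa$ $(\mu=1,\ldots,p)$. Each round multiplies the squared
Euclidean distance to them by at most $1-\delta$, where
\be
\label{delta}
\delta=\det(NC_i)\prod_{\mu=1}^{p}\eta_i^{\mu}\,(2-\eta_i^{\mu}n_i^{\mu})>0 \, .
\ee}

Invertibility of $C_i$ is taken for granted in \cite{hvl}. The proof given
there follows Diederich and Opper \cite{opper} and treats the non-local rule
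in cyclic order. It expands the weights in the patterns, finds a Gauss--Seidel
iteration for the coefficients, quotes the theorem on the eigenvalues of that
iteration, and sums a matrix series. The result for the local rule is
announced under unspecified restrictions on $\eta_i$, and its proof is
deferred.

Shorter proofs are available from numerical analysis, because (\ref{rule}) is
the method of Kaczmarz \cite{kaczmarz} with relaxation. They start, as we do,
from the identity (\ref{step}) below. For the cyclic order, the simplest one
known to us observes that a cycle shortens every non-zero error, and then uses
the compactness of the unit sphere: see \cite{tanabe} or lemma~1 of \cite{yu}.
Another short route goes through Kakutani's lemma \cite{netyanun}. An
arbitrary order is usually handled by a second argument, based on limit points
\cite{prager,elsner}. A third argument gives a rate: for projections that
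occur once each, the factor $1-\delta$ is Meany's \cite{meany}. His inequality
was developed further by Bai and Liu \cite{bai}, and carried over to arbitrary
orders by Patel \emph{et al} \cite{patel}. Stach\'o \cite{stacho} also
estimated the rate for non-cyclic orders.

Thus neither the convergence nor the form of the rate is new. The vectors
$\vg^{\mu}$ used below come from the auxiliary sequence of Kwapie\'n and
Mycielski \cite{kwapien}, and their triangular structure also underlies
\cite{yu}. Our contribution is to keep only the \emph{first} presentation of
each pattern in a round. The resulting vectors span a volume that does not
depend on the order, and Hadamard's inequality finishes the proof in one line.
This replaces all three arguments. It needs no eigenvalues, compactness, limit
points or induction on the number of patterns. We have not met it elsewhere,
although we know \cite{meany,bai,stacho} only from later accounts. The claim
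to simplicity has one limit: if only the cyclic order is wanted, without a
rate, our proof avoids compactness but is no shorter than the textbook one.

Section~\ref{model} fixes the notation. In section~\ref{learning} we recover
the non-local rule from the energy principle and prove the theorem.
Section~\ref{local} discusses the learning rates, and the appendix deals with
a singular $C_i$.

\section{Network model}
\label{model}

\paragraph{Fixed points}

The activities $\xi_j^{\mu}$ equal $0$ or $1$. With weights $w_{ij}$ and
constant thresholds $\theta_i$, the stability coefficients are
\be
\label{gamma}
\gamma_i^{\mu}=\Bigl(\sum_{j=1}^{N}w_{ij}\xi_j^{\mu}-\theta_i\Bigr)
(2\xi_i^{\mu}-1) \, .
\ee
A pattern is stored when $\gamma_i^{\mu}=\kappa$ for all $i$; it is then a
fixed point of the threshold dynamics. The sets $V_i$ are arbitrary, and a
weight with $j\notin V_i$ keeps its initial value. This accounts for fixed
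synapses, for dilution and for the absence of self-connections.

\paragraph{Reduction to one neuron}

For a given neuron $i$, equations (\ref{rule}) and (\ref{gamma}) involve only
the weights into that neuron. We therefore fix $i$, drop it from $\eta$, $n$
and $C$, and put
\be
\vw=(w_{ij})_{j\in V_i} \, , \qquad \vx^{\mu}=(\xi_j^{\mu})_{j\in V_i} \, ,
\ee
\be
b^{\mu}=\theta_i+\kappa(2\xi_i^{\mu}-1)
-\sum_{j\notin V_i}w_{ij}(t_0)\,\xi_j^{\mu} \, .
\ee
Since $(2\xi_i^{\mu}-1)^2=1$, we have
\be
[\kappa-\gamma_i^{\mu}]\,(2\xi_i^{\mu}-1)=b^{\mu}-\vx^{\mu}\cdot\vw \, .
\ee
The storage condition is thus $\vx^{\mu}\cdot\vw=b^{\mu}$, and the rule
(\ref{rule}) reads
\be
\label{vector-rule}
\Delta\vw=\eta^{\mu}\,(b^{\mu}-\vx^{\mu}\cdot\vw)\,\vx^{\mu} \, .
\ee
Furthermore, $|\vx^{\mu}|^2=n^{\mu}$ and
$\vx^{\mu}\cdot\vx^{\nu}=NC^{\mu\nu}$. Invertibility of $C$ means that the
$\vx^{\mu}$ are a basis of their span $S$, and it implies $\det C>0$.

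\section{Energy saving learning}
\label{learning}

\subsection{Storage of one pattern}

In the model of \cite{hvl}, a change $\Delta\vw$ costs neuron $i$ the energy
$c_i|\Delta\vw|^2$, with $c_i>0$. The change stores pattern $\mu$ when
$\vx^{\mu}\cdot\Delta\vw=b^{\mu}-\vx^{\mu}\cdot\vw$. A component of
$\Delta\vw$ orthogonal to $\vx^{\mu}$ adds to the cost and does not affect
this condition. The unique cheapest change is therefore a multiple of
$\vx^{\mu}$, and the condition fixes it to be (\ref{vector-rule}) with
$\eta^{\mu}=1/n^{\mu}$. This is the non-local rule.

\subsection{Storage of $p$ patterns}
\label{proof}

We now prove the theorem. If $X$ is the matrix with rows $\vx^{\mu}$ and
$\vb=(b^{\mu})$, formula (\ref{limit}) is
\be
\label{pseudo}
\vw^{*}=\vw(t_0)+X^{\top}(XX^{\top})^{-1}\,[\vb-X\vw(t_0)] \, .
\ee
The matrix $X^{\top}(XX^{\top})^{-1}$ is the pseudo-inverse of $X$. Hence
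(\ref{pseudo}) is the modified pseudo-inverse solution of \cite{hvl}, which
consists in subtracting the initial weights and applying the pseudo-inverse on
the adaptable inputs. It shows at once that $X\vw^{*}=\vb$ and that
$\vw^{*}-\vw(t_0)\in S$.

\paragraph{One step}

By (\ref{vector-rule}), presenting pattern $\mu$ changes the error
$\ve=\vw-\vw^{*}$ into
\be
\label{P}
P_{\mu}\ve=\ve-\eta^{\mu}(\vx^{\mu}\cdot\ve)\,\vx^{\mu} \, .
\ee
The error starts in $S$, so it stays there. The linear map $P_{\mu}$ is
symmetric, and squaring (\ref{P}) gives
\be
\label{step}
|P_{\mu}\ve|^2=|\ve|^2-\sigma_{\mu}(\vx^{\mu}\cdot\ve)^2 \, , \qquad
\sigma_{\mu}:=\eta^{\mu}(2-\eta^{\mu}n^{\mu})>0 \, .
\ee
In particular, the error never grows.

\paragraph{One round}

Let $T$ be the product of the maps (\ref{P}) over a round. Number the patterns
in the order of their first occurrence in this round, which leaves $\delta$
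unchanged. The steps $\nu_1,\ldots,\nu_m$ before the first occurrence of $\mu$
then all have $\nu_l<\mu$. For an initial error $\ve$, the scalar product that
enters (\ref{step}) at this first occurrence is, by symmetry,
\be
\label{g}
\vx^{\mu}\cdot P_{\nu_m}\cdots P_{\nu_1}\ve=\vg^{\mu}\cdot\ve \, , \qquad
\vg^{\mu}:=P_{\nu_1}\cdots P_{\nu_m}\vx^{\mu} \, .
\ee
Each $P_{\nu}$ only adds a multiple of $\vx^{\nu}$, so the $\vg^{\mu}$ arise
from the patterns by a shear:
\be
\label{shear}
\vg^{\mu}=\vx^{\mu}
+(\mbox{a linear combination of }\vx^{1},\ldots,\vx^{\mu-1}) \, .
\ee
Add up (\ref{step}) over the round and discard the decreases due to repeated
presentations. This yields
\be
\label{round}
\sum_{\mu=1}^{p}\sigma_{\mu}(\vg^{\mu}\cdot\ve)^2\le|\ve|^2-|T\ve|^2 \, ,
\quad (\ve\in S) \, .
\ee

\paragraph{Cyclic order}

For the order considered in \cite{hvl}, convergence follows immediately. All
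cycles have the same $T$ and the same $\vg^{\mu}$. Applied to the errors
$\ve_R$ after $R=0,1,\ldots$ cycles, (\ref{round}) telescopes to
$\sum_R\sigma_{\mu}(\vg^{\mu}\cdot\ve_R)^2\le|\ve_0|^2$. Hence
$\vg^{\mu}\cdot\ve_R\to0$ for each $\mu$. By (\ref{shear}) the $\vg^{\mu}$ are
a basis of $S$, so $\ve_R\to0$.

\paragraph{Any order}

Extend a unit vector $\ve\in S$ to an orthonormal basis
$\vu_1=\ve,\vu_2,\ldots,\vu_p$ of $S$, and form the $p\times p$ matrix
$M_{\mu k}=\sqrt{\sigma_{\mu}}\;\vg^{\mu}\cdot\vu_k$. We evaluate its
determinant by rows and bound it by columns.

By (\ref{shear}), the matrix $(\vg^{\mu}\cdot\vu_k)$ comes from
$(\vx^{\mu}\cdot\vu_k)$ by adding multiples of earlier rows to later ones.
The two have the same determinant, whose square is
$\det(\vx^{\mu}\cdot\vx^{\nu})=\det(NC)$. Thus $(\det M)^2=\delta$.

By (\ref{round}), column $k$ of $M$ has squared length at most
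$1-|T\vu_k|^2$, a number in $[0,1]$. Hadamard's inequality states that the
absolute value of a determinant is at most the product of the lengths of its
columns. Therefore
\be
\label{hadamard}
\delta=(\det M)^2\le\prod_{k=1}^{p}\bigl(1-|T\vu_k|^2\bigr)\le1-|T\ve|^2 \, .
\ee
By linearity, every round multiplies the squared error by at most $1-\delta$.
When each pattern recurs infinitely often, the process splits into infinitely
many rounds, and the error tends to zero. This proves the theorem.

\section{Local versus non-local learning}
\label{local}

The non-local rule has $\eta^{\mu}n^{\mu}=1$, so it always meets the condition
on the rates. The local rule meets it when
\be
\label{range}
0<\eta_i<2/\max_{\mu}n_i^{\mu} \, .
\ee
This makes explicit the restriction left open in \cite{hvl}. The choice
$\eta_i=1/N$ is always allowed. The interval (\ref{range}) cannot be widened
in general, since for $p=1$ each step multiplies the error by exactly
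$1-\eta_i n_i^{1}$.

The limit (\ref{limit}) contains no learning rates, so the two rules reach
the same weights. The rates do enter $\delta$. This constant can be
exponentially small in $p$, and sharper estimates exist for the cyclic order
\cite{yu}.

\section{Summary}
\label{summary}

For an invertible reduced correlation matrix, the non-local energy saving rule
converges to the pseudo-inverse weights whenever every pattern keeps
recurring. So does the local rule in the range (\ref{range}). The proof
consists of the identity (\ref{step}) for one step, the shear (\ref{shear})
for one round, and the volume estimate (\ref{hadamard}). The first two already
give the cyclic theorem of Heerema and van Leeuwen.

\appendix

\section{Linearly dependent patterns}

The matrix $C$ need not be invertible: two patterns may, for instance, agree
on $V_i$. Drop this assumption and keep the other hypotheses of the theorem.
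Then the weights converge if and only if $X\vw=\vb$ has a solution.

If the weights converge, the increments (\ref{vector-rule}) tend to zero.
Every pattern recurs and $\eta^{\mu}\vx^{\mu}\neq0$, so the limit is a
solution.

Conversely, suppose that solutions exist. They form a translate of the
orthogonal complement of $S$. Exactly one of them, the one nearest to
$\vw(t_0)$, lies in $\vw(t_0)+S$. Call it $\vw^{*}$; then (\ref{P}) and
(\ref{step}) hold as before. In a given round, mark each step whose pattern
lies outside the span of the patterns presented earlier in that round. The
marked patterns $\vy^1,\ldots,\vy^q$ form a basis of $S$, and everything
presented before the $k$-th marked step lies in the span of
$\vy^1,\ldots,\vy^{k-1}$. Hence (\ref{g})--(\ref{hadamard}) apply to the $q$
marked steps, with $\delta$ replaced by $\det(\vy^k\cdot\vy^l)$ times the
product of their $\sigma$'s. The determinant is a positive integer, because
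the patterns are binary. Every round therefore multiplies the squared error by
at most $1-(\min_{\mu}\sigma_{\mu})^q$, and $\vw\to\vw^{*}$.

\end{document}
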